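\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Bohemian Upper Hessenberg Toeplitz Matrices\\
of Maximal Characteristic Height: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider upper Hessenberg Toeplitz matrices of order $n\ge2$ with ones on
the subdiagonal and with upper triangle drawn from $\{-1,0,+1\}$. Chan,
Corless, Gonzalez-Vega, Sendra, Sendra and Thornton found a member of this
family whose characteristic polynomial has maximal height. They computed that
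polynomial, bounded its height below by an exponential, and gave the number of
matrices that reach the maximum. We obtain these results from one classical
expansion of the determinant, read as a sum over words. Comparing two terms of
the sum also shows that their list of extremal matrices is complete.
\end{abstract}

\section{Introduction}

Fix a finite set of numbers, the \emph{population}. Matrices whose entries are
all taken from this set form a \textbf{Bohemian} family. Although the entries
stay bounded as the order grows, the coefficients of the characteristic
polynomials may become large. How large can they be, and for which matrices?

Chan et al.~\cite{BUHT} studied these questions for upper Hessenberg Toeplitz
matrices with unit subdiagonal and population $\{-1,0,+1\}$. Their main result
is spread over several statements, which we collect as Theorem~\ref{thm:main}.
The purpose of this paper is to give a short, self-contained proof of it.

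Here is the idea. Each coefficient of the characteristic polynomial is a sum of
terms equal to $-1$, $0$ or $+1$, one for each word of a certain kind. The sum
is largest in absolute value when its terms are equal and nonzero. This happens
only when the entries involved follow one of two sign patterns, and the
absolute value is then the number of words. The explicit formulae and the
bounds come from counting those words.

\section{Prior Work}

Throughout, $\mathbf{M}_n$ denotes a matrix
\begin{equation}
\mathbf{M}_n=
\begin{bmatrix}
t_1&t_2&t_3&\cdots&t_n\\
1&t_1&t_2&\cdots&t_{n-1}\\
0&1&t_1&\cdots&t_{n-2}\\
\vdots&\ddots&\ddots&\ddots&\vdots\\
0&\cdots&0&1&t_1
\end{bmatrix},
\qquad t_1,\dots,t_n\in\{-1,0,+1\},
\end{equation}
and $P_n(z)=\det(z\mathbf{I}-\mathbf{M}_n)=\sum_{j=0}^n p_{n,j}z^j$, with
$P_0=1$.

\begin{definition}
The \emph{characteristic height} of $\mathbf{M}_n$ is $\max_j|p_{n,j}|$. When
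every $t_k$ is $-1$, we write the characteristic polynomial as
$\widetilde P_n(z)=\sum_{j=0}^n c_{n,j}z^j$. We put $\tau_n=\max_j|c_{n,j}|$
and let $\mu_n$ be the largest $j$ with $|c_{n,j}|=\tau_n$.
\end{definition}

\begin{theorem}[Chan et al.~\cite{BUHT,UHTB}]\label{thm:main}
Let $n\ge2$.
\begin{enumerate}[(a)]
\item The largest characteristic height of a matrix $\mathbf{M}_n$ is $\tau_n$.
\item Exactly $2\cdot3^{\mu_n}$ matrices $\mathbf{M}_n$ have characteristic
height $\tau_n$.
\item For $0\le j<n$,
\begin{equation}\label{eq:coeff}
c_{n,j}=[x^{n-j}]\Bigl(\frac{1-x}{1-2x}\Bigr)^{j+1}
=\sum_{r=1}^{n-j}\binom{n-j-1}{r-1}\binom{j+r}{j}.
\end{equation}
Moreover, with $a=1+z/2$ and $d=1+z^2/4$,
\begin{equation}\label{eq:closed}
\widetilde P_n(z)=
\sum_{\ell=0}^{\lfloor n/2\rfloor}\binom{n}{2\ell}a^{n-2\ell}d^{\ell}
+\frac z2\sum_{\ell=0}^{\lfloor (n-1)/2\rfloor}
\binom{n}{2\ell+1}a^{n-2\ell-1}d^{\ell}.
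\end{equation}
\item We have $\tau_n\ge2^{n-1}$ and $F_{2n+1}/(n+1)<\tau_n<F_{2n+1}$, where
$F_k$ denotes the Fibonacci numbers, with $F_1=F_2=1$.
\end{enumerate}
\end{theorem}

These statements are in Sections~4 and~5 of~\cite{BUHT}, except that the
estimate by Fibonacci numbers and the choice of the \emph{largest} $j$ in the
definition of $\mu_n$ come from the later paper~\cite{UHTB}.

Both papers start from a recurrence for general Hessenberg matrices
(see also~\cite{BUH}) and convert it into a recurrence for the coefficients,
which gives (a). For (b) they add an induction, to see which entries affect
which coefficients, and a separate argument for alternating signs. This
produces $2\cdot3^{\mu_n}$ extremal matrices, but the written proofs do not
exclude others. For (c), the proof in~\cite{BUHT} uses an induction on power
series, Fa\`a di Bruno's formula, an identity for Bell polynomials, several
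binomial rearrangements, and a diagonalization followed by a continuity
argument. Our proof needs none of these steps.

The expansion we use instead is classical. It is a form of Trudi's formula, and
its explanation by cycles of consecutive integers can be found, for example, in
Goy and Shattuck~\cite[Section~3]{GS}. Janji\'c~\cite{Janjic} showed that, for
subdiagonal $-1$ and a nonnegative integer upper triangle, sums of principal
minors count weak compositions. His convolution formula is equivalent in our
case to the first equality in~\eqref{eq:coeff}. Compositions also appear in
Section~6 of~\cite{BUHT}, as an interpretation offered after the proofs. Our
contribution is to base the whole proof on this expansion, and in particular to
use it to decide the case of equality (Proposition~\ref{prop:bound}).

\section{Upper Hessenberg Toeplitz Matrices and Words}

Put $u_k=-t_k$.

\begin{definition}
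Regard the symbols $z,u_1,u_2,\dots$ as distinct \emph{letters}, where $z$ has
size $1$ and $u_k$ has size $k$. A \emph{word} is a finite, possibly empty,
sequence of letters. Its \emph{size} is the sum of the sizes of its letters,
and its \emph{value} is their product.
\end{definition}

\begin{proposition}\label{prop:words}
$P_n(z)$ is the sum of the values of all words of size $n$. In particular,
$c_{n,j}$ is the number of words of size $n$ in which $z$ occurs exactly $j$
times.
\end{proposition}

\begin{proof}
The matrix $z\mathbf{I}-\mathbf{M}_n$ has first row $(z+u_1,u_2,\dots,u_n)$ and
subdiagonal entries $-1$. A term of its determinant selects one entry in each
row and each column, and we may discard terms that select a zero below the
subdiagonal.

Suppose that row $1$ uses column $k$. Then columns $1,\dots,k-1$ are forced,
one after another, to use their subdiagonal entries. These $k$ selections form
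a cycle on $\{1,\dots,k\}$, whose sign $(-1)^{k-1}$ cancels the $k-1$ factors
$-1$. So the cycle contributes $z+u_1$ if $k=1$ and $u_k$ if $k>1$; in both
cases this is the sum of the letters of size $k$. The remaining rows and
columns form $z\mathbf{I}-\mathbf{M}_{n-k}$, which supplies the next letter in
the same way. Continuing, we obtain each word of size $n$ exactly once. For the
last assertion, set every $u_k$ equal to $1$.
\end{proof}

\begin{remark}
The words with $n-k$ letters $z$ show that $p_{n,n-k}$ is $(n-k+1)u_k$ plus a
polynomial in $u_1,\dots,u_{k-1}$. Hence $P_n$ determines $u_1,\dots,u_n$ in
turn. This recovers another theorem of~\cite{BUHT}: the $3^n$ matrices
$\mathbf{M}_n$ have distinct characteristic polynomials.
\end{remark}

\section{Matrices of Maximal Characteristic Height}

\begin{proposition}\label{prop:bound}
For $0\le j<n$ we have $|p_{n,j}|\le c_{n,j}$, with equality if and only if
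\begin{equation}\label{eq:equal}
u_1=\pm1\qquad\text{and}\qquad u_k=u_1^k\quad\text{for }1\le k\le n-j.
\end{equation}
\end{proposition}

\begin{proof}
Let $m=n-j$. By Proposition~\ref{prop:words}, $p_{n,j}$ is a sum of $c_{n,j}$
terms $u_{k_1}\cdots u_{k_r}$ with $k_1+\dots+k_r=m$. Each term is $-1$, $0$ or
$+1$. This gives the inequality, with equality precisely when all the terms are
equal and nonzero.

If~\eqref{eq:equal} holds, every term equals $u_1^m\ne0$. Conversely, suppose
that the terms are equal and nonzero, and let $1\le k\le m$. The words
$z^ju_ku_1^{m-k}$ and $z^ju_1^m$ give $u_ku_1^{m-k}=u_1^m\ne0$, which
implies~\eqref{eq:equal}.
\end{proof}

The next theorem contains parts (a) and (b) of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:class}
Let $n\ge2$. The characteristic height of $\mathbf{M}_n$ is at most $\tau_n$.
It equals $\tau_n$ if and only if $(t_1,\dots,t_{n-\mu_n})$ is one of the two
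sequences
\[
(-1,-1,-1,-1,\dots)\qquad\text{and}\qquad(+1,-1,+1,-1,\dots).
\]
There are exactly $2\cdot3^{\mu_n}$ such matrices.
\end{theorem}

\begin{proof}
Since $\tau_n\ge c_{n,n-1}=n>1$, the leading coefficient plays no part, and
$\mu_n<n$. By Proposition~\ref{prop:bound} the height is at most $\tau_n$, with
equality if and only if~\eqref{eq:equal} holds for some $j$ with
$c_{n,j}=\tau_n$. Condition~\eqref{eq:equal} becomes weaker as $j$ increases,
so this is the same as requiring it for $j=\mu_n$. The choices $u_1=1$ and
$u_1=-1$ give the two displayed sequences, and the last $\mu_n$ entries are
free.
\end{proof}

\begin{remark}
The proof also shows that, for every extremal matrix, $\mu_n$ is the highest
degree at which the height is attained. The hypothesis $n\ge2$ is necessary for
the count, because all three matrices of order $1$ have characteristic
height~$1$.
\end{remark}

\begin{remark}
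For example, the words of size $4$ give
\begin{align*}
P_4(z)={}&z^4+4u_1z^3+(6u_1^2+3u_2)z^2+(4u_1^3+6u_1u_2+2u_3)z\\
&+(u_1^4+3u_1^2u_2+2u_1u_3+u_2^2+u_4).
\end{align*}
Thus $\widetilde P_4(z)=z^4+4z^3+9z^2+12z+8$, so $\tau_4=12$ and $\mu_4=1$. The
coefficient of $z$ is $\pm12$ exactly when $u_1^3=u_1u_2=u_3\ne0$. As $u_4$ is
free, there are six extremal matrices.
\end{remark}

\section{Formulae for a Polynomial of Maximal Height}

Parts (c) and (d) of Theorem~\ref{thm:main} are now questions about the number
of words. We use formal power series in which $x$ marks size. The letters
$u_1,u_2,\dots$ have generating function $x/(1-x)$.

\begin{proposition}
Formula~\eqref{eq:coeff} holds for $0\le j<n$.
\end{proposition}

\begin{proof}
The $j$ letters $z$ cut a word counted by $c_{n,j}$ into $j+1$ possibly empty
words without $z$, of total size $n-j$. Words without $z$ have generating
function $\bigl(1-\frac{x}{1-x}\bigr)^{-1}=\frac{1-x}{1-2x}$. This proves the
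first equality.

For the second, let $r$ be the number of letters other than $z$. Their sizes
form a sequence of $r$ positive integers with sum $n-j$, which can be chosen in
$\binom{n-j-1}{r-1}$ ways. The positions of $z$ among the $j+r$ letters can be
chosen in $\binom{j+r}{j}$ ways.
\end{proof}

\begin{proposition}
Formula~\eqref{eq:closed} holds for all $n\ge0$.
\end{proposition}

\begin{proof}
Summing over all words, and using $2a=z+2$ and $a^2-d=z$, we get
\begin{equation}\label{eq:gf}
\sum_{n\ge0}\widetilde P_n(z)x^n
=\frac{1}{1-zx-\frac{x}{1-x}}
=\frac{1-x}{1-(z+2)x+zx^2}
=\frac{(1-ax)+\frac z2x}{(1-ax)^2-dx^2}.
\end{equation}
As a geometric series in $dx^2/(1-ax)^2$, the last fraction is
\[
\sum_{\ell\ge0}d^{\ell}\left(\frac{x^{2\ell}}{(1-ax)^{2\ell+1}}
+\frac z2\cdot\frac{x^{2\ell+1}}{(1-ax)^{2\ell+2}}\right).
\]
The coefficient of $x^n$ in $x^k/(1-ax)^{k+1}$ is $\binom nk a^{n-k}$ for
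$k\le n$ and zero for $k>n$. This gives~\eqref{eq:closed}.
\end{proof}

\begin{proposition}
For $n\ge2$ we have $\tau_n\ge2^{n-1}$ and
$F_{2n+1}/(n+1)<\tau_n<F_{2n+1}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:coeff}, $c_{n,0}=2^{n-1}$. By~\eqref{eq:gf}, the numbers
$s_n=\widetilde P_n(1)$ satisfy $s_0=1$, $s_1=2$ and $s_n=3s_{n-1}-s_{n-2}$.
So do the numbers $F_{2n+1}$. Hence $c_{n,0},\dots,c_{n,n}$ have sum
$F_{2n+1}$. They are positive and not all equal, so their maximum lies strictly
between their mean and their sum.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
As noted in~\cite{BUHT}, the numbers $c_{n,j}$ form the triangle
A105306~\cite{OEIS}. Identity~\eqref{eq:gf} is equivalent to the three-term
recurrence in~\cite[Proposition~4.14]{UHTB}. Formula~\eqref{eq:coeff} gives
$\widetilde P_5(z)=z^5+5z^4+14z^3+25z^2+28z+16$, so the value $\tau_5=27$
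tabulated in~\cite{BUHT} should be $28$.
\end{remark}

\section{Concluding Remarks}

The only fact about determinants that we used is their definition as a signed
sum over permutations. Keeping the terms of that sum separate makes both the
bound and its case of equality visible.

The bound does not depend on the Toeplitz structure. In any complex upper
Hessenberg matrix of order $n$, only the permutations found in
Proposition~\ref{prop:words} can contribute. If all entries have modulus at
most $1$, the coefficient of $z^j$ in the characteristic polynomial is again a
sum of $c_{n,j}$ terms of modulus at most $1$. The characteristic height is
therefore at most $\tau_n$, which recovers the bound of~\cite{BUH}.

We have not treated the proposition of~\cite{BUHT} on general real populations,
nor its conjecture and experiments on the finer behaviour of $\tau_n$ and
$\mu_n$. The latter concern only the size and position of the largest of the
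numbers~\eqref{eq:coeff}.

\end{document}
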